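\documentclass[10pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathcal{M}}
\newcommand{\ceil}[1]{\lceil #1\rceil}
\newcommand{\floor}[1]{\lfloor #1\rfloor}

\begin{document}

\title{A Tight Tall Cache Trade-Off for\\ Online Cache-Oblivious VAT-Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jurkiewicz, Mehlhorn, and Nicholson transfer cache-oblivious algorithms from the EM-model (external memory) to the VAT-model (virtual address translation). They strengthen the tall cache assumption from $M\ge g(B)$ to $M\ge 4g(dB)$, where $d$ is the depth of the translation tree. We show for $g(B)=B^\gamma$, $\gamma>1$, that $d$ cannot be replaced by $o(d)$, even if the algorithm is redesigned. We give an online problem that costs one scan in the EM-model and determine its VAT-cost for algorithms that do not know the page size. For $\gamma=2$, trees of constant arity, and caches with $M\ge (fB)^2$, $1\le f\le d$, the cost on the worst machine is $\Theta((d/f)^{2/3})$ scans. The lower bound allows randomization and arbitrary encodings. The upper bound is a general randomized simulation; it assumes that the cache holds a sufficiently large constant number of translation paths.
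\end{abstract}

\section{Introduction}

A program pays for a memory access in two ways: the address must be translated, and the cell must be brought into the cache. The EM-model~\cite{AV} charges for the latter. It counts the blocks of size $B$ that are loaded into a cache of size $M$. A cache-oblivious algorithm~\cite{FLPR} knows neither parameter, and its analysis usually needs a tall cache assumption $M\ge g(B)$, most often with $g(B)=B^2$.

The VAT-model of Jurkiewicz and Mehlhorn~\cite{JM} charges for both. An address is translated by walking down a tree of arity $K$ and depth $d\approx\log_K(n/B)$, and the nodes of this tree compete with the data for the cache. Jurkiewicz, Mehlhorn, and Nicholson~\cite{JMN} proved the following transfer theorem. If a cache-oblivious algorithm has EM-cost $C(M,B,n)$ for $M\ge g(B)$, then it has VAT-cost at most $4d\,C(M/4,dB,n)$ for $M\ge 4g(dB)$. In particular, a cost of $O(n/B)$ is preserved under the stronger assumption.

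Is the stronger assumption necessary? It is not enough to exhibit an algorithm that performs badly without it, since a different algorithm for the same problem might perform well. Tall caches are known to be necessary for optimal cache-oblivious comparison sorting, by a result of Brodal and Fagerberg~\cite{BF}, and for transposition, by a result of Silvestri~\cite{Sil}. These are bounds for the EM-model and do not involve $d$. We know of no published lower bound that settles whether the factor $d$ is needed. We show that it is.

Our example is \emph{online traversal}. The entries of an array of size $n$ are requested one at a time, and the order is promised to be so local that reading them in place causes $n/B$ faults on every EM-machine with $M\ge g(B)$. An algorithm may store, copy, and encode the array as it likes. It has \emph{overhead} $\lambda$ on a family of VAT-machines if it incurs at most $\lambda n/B$ faults in expectation on each of them, without being told on which one it runs. We consider \emph{admissible} machines: a tree node fits into a page, and the cache is tall, holds a large constant number of translation paths, and is no larger than the input.

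Our main result determines the optimal overhead, up to a constant factor, for \emph{every} family of admissible machines. It is a packing number of certain intervals defined by the family. Theorem~\ref{thm:lower} gives the lower bound. Theorem~\ref{thm:upper} gives the upper bound by a simulation that applies to all cache-oblivious algorithms with linear space. Evaluating the packing number yields the following trade-offs. Part (b) covers the case in which the arity is chosen so that a node fills a page.

\begin{theorem}\label{thm:main}
Fix $\gamma>1$ and let $g(B)=B^\gamma$. The optimal overhead of a randomized algorithm for online traversal is as follows.
\begin{enumerate}
\item[(a)] Let the arity $K$ be given, let $D=\log_K n$, and let $1\le f\le D$. On the admissible machines with arity $K$ and $M\ge g(fB)$, all of which have $d=\Theta(D)$, it is
\[ \Theta\bigl((D/f)^{\gamma/(2\gamma-1)}\bigr). \]
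\item[(b)] Let $1\le f\le\log n$. On the admissible machines with $K=B$ and $M\ge g(fB)$, it is
\[ \Theta\left(\frac{\log\log n}{\log(f+\log\log n)}\right). \]
\item[(c)] Let $\varphi\ge1$ be any function with $\varphi(d)=o(d)$. On the admissible machines with $M\ge g(\varphi(d)B)$, it tends to infinity with $n$. This holds even for the machines of one constant arity, and for the machines with $K=B$.
\end{enumerate}
\end{theorem}

Thus the assumption of~\cite{JMN} is optimal up to a constant factor. With constant arity and the usual assumption $M\ge B^2$, address translation costs a factor of $\Theta(\log^{2/3}n)$.

The lower bound follows Brodal and Fagerberg~\cite{BF} in judging one execution on several machines. It adds up the work at different time scales by the information transfer method of P\u{a}tra\c{s}cu and Demaine~\cite{PD}, which Larsen and Nielsen~\cite{LN} applied to the oblivious maintenance of an array. What forces the transfer here is that the tree nodes touched in a time interval form a subtree and hence have a short description. Short descriptions of sets of probed cells were exploited by P\u{a}tra\c{s}cu and Thorup~\cite{PT}, and Lemma~\ref{lem:recent} is a relative of min-entropy sampling~\cite{NZ} and subkey prediction~\cite{BKR}. The upper bound stages the data through buffers of growing size, as Aggarwal, Chandra, and Snir~\cite{ACS} do for hierarchical memory with block transfer.

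\section{The EM-Model and Online Traversal}

An EM-machine has a cache of $M$ cells and loads aligned blocks of $B$ cells; each load is a fault, and replacement is optimal. An item occupies one cell, and a cell has $w\ge\log n$ bits. Logarithms are binary, and block sizes are powers of two. Throughout, $\gamma>1$ is fixed, $g(B)=B^\gamma$, and $n=2^{\floor{\gamma k}}$ for a sufficiently large integer $k$. Thus $(\log n)/\gamma\le k\le\log n$.

The integers $0,\dots,k$ are called \emph{scales}. For a scale $j$, let
\[ \sigma_j=2^{\floor{(\gamma-1)j}} \qquad\text{and}\qquad L_j=2^j\sigma_j=2^{\floor{\gamma j}}. \]
For $i\ge j$, the ratio $L_i/L_j$ is at least $2^{i-j}$ and is within a factor of two of $2^{\gamma(i-j)}$. A \emph{$j$-block} is an aligned interval of $2^j$ indices or addresses. Given a sequence of $n$ requests, we cut it into consecutive \emph{$j$-phases} of $L_j$ requests each. A permutation of $\{0,\dots,n-1\}$ is \emph{local} if, for every $j$, the indices in each $j$-phase form a union of $\sigma_j$ many $j$-blocks. For $\gamma=2$ and $B=2^j$, this says that each phase of $B^2$ requests covers $B$ blocks.

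In \emph{online traversal}, an algorithm receives an array $x$ of $n$ items and may, free of charge, initialize its memory to any function of $x$. It then receives the indices of a local permutation one by one and must output each requested item before it sees the next index. Requests and answers pass through registers. Computation is free and space is unlimited, but between two requests the algorithm retains only a constant number of words outside its memory. Constants may depend on this number and on $\gamma$. A randomized algorithm is a distribution over correct deterministic algorithms.

The \emph{direct algorithm} stores $x$ as it is and reads each item when it is requested. If $B=2^j$ and $M\ge g(B)\ge L_j$, all blocks of a $j$-phase fit into the cache. Hence the direct algorithm loads each block once and incurs $n/B$ faults.

\section{The VAT-Model}

We use the model of~\cite{JM,JMN}. A VAT-machine $(M,B,K)$ has pages of $B$ cells. The pages, in the order of their virtual addresses, are the leaves of a $K$-ary translation tree. The leaves form layer $0$, so a node on layer $\ell$ covers $K^\ell B$ consecutive addresses. An access visits all nodes on the \emph{translation path} from the root to its page. The cache holds at most $M/B$ nodes, pages included, and each insertion of a node is a fault. A node can be visited only while it is in the cache. Replacement is again optimal.

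We write $d=\ceil{\log_K(n/B)}$. An algorithm that uses more than $n$ cells may have a deeper tree. A machine is \emph{admissible} if $K$ and $B$ are powers of two,
\[ 2\le K\le B \qquad\text{and}\qquad \max\{g(B),\,c_0dB\}\le M\le n. \]
Here $c_0$ is a sufficiently large constant, fixed in the proof of Theorem~\ref{thm:upper}. Since $K\le B\le n^{1/\gamma}$, admissible machines satisfy
\begin{equation}\label{eq:depth}
(1-1/\gamma)\log_K n\le d\le\log_K n \qquad\text{and}\qquad M\ge c_0(1-1/\gamma)\log n.
\end{equation}

Let $\F$ be a family of admissible machines. An algorithm may depend on $n$ and $\F$, but it performs the same accesses on all machines. It has \emph{overhead} $\lambda\ge1$ on $\F$ if, for every input and every machine in $\F$, its expected number of faults is at most $\lambda n/B$.

We now define the quantity that governs the overhead. Let $\lambda\ge1$. For a machine in $\F$ and a scale $j$ with $\lambda L_j\ge M$, consider the real interval
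\[ \Bigl[\,j,\ j+\frac{\lambda2^j}{B}\log K\,\Bigr]. \]
We call it \emph{$\lambda$-critical} if it is contained in $[0,k]$. Let $\nu(\lambda)$ be the largest number of pairwise disjoint $\lambda$-critical intervals; they may come from different machines. Define
\[ \Lambda(\F)=\min\{\lambda\in\{1,2,\dots\} : \nu(\lambda)\le\lambda\}. \]
Disjoint critical intervals have distinct left endpoints in $\{0,\dots,k-1\}$, so $\Lambda(\F)\le k\le\log n$.

We record two estimates. If $\lambda L_j\ge M$, then $2^j\ge(M/\lambda)^{1/\gamma}$, and hence
\begin{equation}\label{eq:length}
\lambda2^j/B\ \ge\ \lambda^{1-1/\gamma}M^{1/\gamma}/B\ \ge\ \lambda^{1-1/\gamma}.
\end{equation}
Let $j^*$ be the least scale with $\lambda L_{j^*}\ge M$; it exists because $M\le n$. We call the interval that starts at $j^*$ the \emph{first interval} of the machine. For $\lambda\le\log n$ we have $\lambda\le M$ by (\ref{eq:depth}), and therefore
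\begin{equation}\label{eq:first}
(M/\lambda)^{1/\gamma}\le2^{j^*}\le4(M/\lambda)^{1/\gamma}.
\end{equation}

\section{A Lower Bound for Cache-Oblivious VAT-Algorithms}

Suppose that $\lambda L_j\ge M$. An algorithm with overhead $\lambda$ then touches $O(\lambda L_j/B)$ nodes in a typical $j$-phase. These nodes form a subtree, which can be described with $O(\log K)$ bits per node, that is, with $O(\lambda(2^j/B)\log K)$ bits for each block requested in the phase. On the other hand, a random local permutation reveals $\Theta(\Delta)$ bits about each of these blocks only after the enclosing $(j+\Delta)$-phase has begun. If $\Delta$ is much larger than the length of the critical interval, the subtree cannot be steered to old copies of the right blocks, and the algorithm must use fresh copies. Each critical interval thus forces it to move a constant fraction of the data. The following theorem makes this precise.

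\begin{theorem}\label{thm:lower}
Let $\F$ be a family of admissible machines. Every randomized algorithm for online traversal has overhead $\Omega(\Lambda(\F))$ on $\F$.
\end{theorem}

We choose $x$ uniformly at random and, independently, generate a local permutation from the top down. Every $j$-phase is given a \emph{list} of $\sigma_j$ many $j$-blocks. The list of the single $k$-phase consists of all $k$-blocks. A $j$-phase with $j\ge1$ has $q_j=L_j/L_{j-1}\le2^{\gamma+1}$ subphases of scale $j-1$. We cut its list into $\sigma_{j-1}$ consecutive groups of $q_j/2$ blocks. The blocks of a group have $q_j$ halves, which we assign to the subphases by a uniformly random bijection. The half that a subphase receives from the $r$-th group is the $r$-th entry of its list. All bijections are independent. A $0$-phase requests the one index in its list. The resulting permutation is local.

Let $i<i'$ be scales, let $I$ be an $i$-phase, and let $I'$ be the $i'$-phase containing it. Fix the bijections of all phases that are not contained in $I'$. This fixes the list of $I'$ and all requests before $I'$. Cut the list of $I'$ into $\sigma_i$ consecutive parts of equal length, and call the set of $i$-blocks inside the $r$-th part the $r$-th \emph{pool}. The pools are disjoint and have $Q=L_{i'}/L_i$ blocks each. Then
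\begin{equation}\label{eq:uniform}
\text{the list of $I$ consists of independent uniform choices, one from each pool.}
\end{equation}
This follows by induction from scale $i'$ downwards. Each entry of a subphase is a uniform half of a uniform member of its group, and different groups use disjoint entries and independent bijections.

The \emph{footprint} of $I$ on a machine is the union of the translation paths of all accesses made during $I$. A cell is \emph{recent} for $I$ if it is accessed during $I$ and was written during $I'$ before the start of $I$. Which cells are recent does not depend on the machine.

\begin{lemma}\label{lem:recent}
Let $i$ be at least a sufficiently large constant, let $Q\ge2^{24}$, and let $z\ge1$ satisfy
\[ 48z\log K\le\sigma_i\log Q \qquad\text{and}\qquad 16zB\le L_i\sqrt Q. \]
For every algorithm, the probability that $I$ has both a footprint of at most $z$ nodes and at most $L_i/16$ recent cells is at most $1/4$.
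\end{lemma}

\begin{proof}
Write $\sigma=\sigma_i$ and $L=L_i$. Fix the random choices of the algorithm and the bijections of the phases not contained in $I'$. The content of the memory at the start of $I'$ is now a function of $x$ alone; we call it the \emph{snapshot} of $x$.

Call one of the $Q^\sigma$ possible lists of $I$ \emph{cheap for $x$} if some choice of the remaining bijections gives $I$ this list, a footprint of at most $z$ nodes, and at most $L/16$ recent cells. For each $x$ and each cheap list, fix one such execution. Call $x$ \emph{easy} if at least $1/8$ of the lists are cheap for it. By (\ref{eq:uniform}), it suffices to show that at most $1/8$ of all arrays are easy. We do so by compressing an easy array $x$.

\emph{A common footprint.} A nonempty footprint is determined by its depth-first traversal. Write a one and $\log K$ further bits on entering a child, and a zero on leaving a node. This code is prefix-free and uses fewer than $3z\log K-1$ bits for at most $z$ nodes. So there are at most $K^{3z}\le Q^{\sigma/16}$ footprints with at most $z$ nodes, including the empty one. Hence one footprint $F$ is shared by the executions of a set of cheap lists that has density at least $Q^{-\sigma/16}/8$ among all lists.

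We select $t=\floor{\sqrt Q}$ lists from this set so that each has more than $\sigma/2$ entries that occur in no earlier one. This can be done greedily. The lists selected so far use at most a $Q^{-1/2}$ fraction of each pool, so the lists with at least $\sigma/2$ used entries have density at most
\[ 2^\sigma Q^{-\sigma/4}<Q^{-\sigma/16}/8; \]
the inequality holds because $Q^{3/16}>16$. Together, the selected lists cover at least $tL/2$ items.

\emph{Records.} For each selected list we write down a record of its execution. It contains:
\begin{itemize}
\item the list, which takes $\sigma\log Q\le Lw/2^i$ bits;
\item the bijections of the phases contained in $I$, which take at most
$\sum_{j=1}^{i}(L/L_j)\,\sigma_{j-1}q_j\log q_j\le2(\gamma+1)L$ bits;
\item the $O(w)$ bits that the algorithm retains outside its memory at the start of $I$;
\item for each recent cell, its position among the cells in the pages of $F$, and its content at the start of $I$. These pages have at most $zB<LQ\le2^w$ cells, so this takes at most $2w\cdot L/16$ bits, with an unused position serving as padding.
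\end{itemize}
Since $i$ and $w$ are sufficiently large, a record fits into $Lw/4$ bits.

\emph{The encoding.} We encode $x$ by $F$, the part of its snapshot that lies in the pages of $F$, the $t$ records, and the items not covered by the selected lists.

To decode, we replay phase $I$ once for each record. The record supplies the requests and the initial state. If the algorithm reads a cell that it has already written during $I$, we know the value. Otherwise, if the cell is recent, its value is in the record. In the remaining case, the cell has not been written since the start of $I'$, and it lies in a page of $F$; so its value is in the stored part of the snapshot. The answers of the algorithm give all covered items. Thus the encoding determines $x$.

The footprint takes at most $Lw$ bits, and the part of the snapshot at most $zBw\le tLw/8$ bits. The whole encoding can therefore be padded to a fixed length of at most
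\[ \bigl(L+tL/8+tL/4+n-tL/2\bigr)w\le nw-3 \]
bits. At most $1/8$ of the $2^{nw}$ arrays are easy.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Consider an algorithm with overhead $\lambda$, rounded up to an integer. Let $u$ be a sufficiently large integer constant and let $c=2^{\floor{\gamma u}-1}$. We show that $\nu(c\lambda)\le64\lambda$. Since $c\ge64$, this implies $\Lambda(\F)\le c\lambda$.

Take $\nu=\nu(c\lambda)$ disjoint $c\lambda$-critical intervals; we may assume $\nu\ge1$. Let $[j,j+\Delta]$ be one of them and let $(M,B,K)$ be its machine. Set
\[ i=j+u,\qquad i'=\floor{j+\Delta},\qquad z=5\lambda L_i/B. \]
By (\ref{eq:length}), $\Delta\ge(c\lambda)^{1-1/\gamma}$. For large $u$, and uniformly in $\lambda$, this gives
\[ \log Q\ge i'-i\ge\Delta/2\ge24 \qquad\text{and}\qquad 16zB=80\lambda L_i\le L_i2^{\Delta/4}\le L_i\sqrt Q. \]
Moreover, $\lambda L_i\ge c\lambda L_j\ge M$, so $z\ge1$. Finally, since $\Delta=c\lambda(2^j/B)\log K$,
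\[ z\log K=\frac{5\cdot2^u}{c}\,\sigma_i\Delta\le20\cdot2^{-(\gamma-1)u}\sigma_i\Delta\le\frac{\sigma_i\log Q}{48}. \]
Hence Lemma~\ref{lem:recent} applies to every $i$-phase.

Choose an $i$-phase $I$ uniformly at random. The expected number of faults during $I$ is at most $\lambda L_i/B$, so with probability at least $3/4$ there are at most $4\lambda L_i/B$. Every node of the footprint is either cached at the start of $I$ or inserted during $I$. In this case, the footprint thus has at most $M/B+4\lambda L_i/B\le z$ nodes. By the lemma, $I$ has more than $L_i/16$ recent cells with probability at least $1/2$. In every $i$-phase, \emph{mark} the first access to each recent cell. The expected number of marks is at least $n/32$.

We do this for all $\nu$ intervals. Since the algorithm does not know the machine, all marks are placed on the same sequence of accesses. For a marked access, the last preceding write to its cell lies in the same $i'$-phase but not in the same $i$-phase. The ranges $[i,i']$ are disjoint, so no access is marked twice. The expected number of marked accesses is therefore at least $\nu n/32$.

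Now let $i$ and $(M,B,K)$ belong to the leftmost interval. Every marked access, whichever interval it comes from, is the first access to its cell in its $i$-phase. The number of distinct cells accessed in an $i$-phase is at most $M$ plus $B$ times the number of faults in that phase. Summing over the phases and taking expectations gives
\[ \frac{\nu n}{32}\le M\,\frac{n}{L_i}+B\,\frac{\lambda n}{B}\le2\lambda n. \qedhere \]
\end{proof}

\section{Cache-Oblivious Algorithms as Buffered VAT-Algorithms}

The lower bound says that the data must be copied at some scale in every critical interval. For intervals, the size of a largest disjoint subfamily equals the number of points needed to meet all of them. This suggests keeping one buffer for each such point. We show that this suffices for every cache-oblivious algorithm, whether it reads or writes.

\begin{theorem}\label{thm:upper}
There is a constant $\varepsilon>0$ with the following property. For every family $\F$ of admissible machines there is a randomized online simulation that uses $O(n)$ cells and depends only on $n$ and $\F$. Let $A$ be a cache-oblivious algorithm that uses addresses below $n$ and incurs at most $C(g(\beta),\beta,n)$ faults on the EM-machine with cache size $g(\beta)$ and block size $\beta$. On every machine $(M,B,K)\in\F$, the simulation of $A$ incurs
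\[ O\bigl(\Lambda(\F)\,V/B\bigr) \]
faults in expectation. Here $V$ is the maximum of $n$ and the numbers $\beta\,C(g(\beta),\beta,n)$, where $\beta\le2^k$ ranges over the powers of two with $g(\beta)\ge\varepsilon M/\Lambda(\F)$.
\end{theorem}

\begin{proof}
Let $\lambda=\Lambda(\F)$. Among the $\lambda$-critical intervals, take the largest left endpoint, discard the intervals that contain it, and repeat. The intervals that supply the points are pairwise disjoint. We thus obtain a set $Z$ of at most $\lambda$ scales that meets every $\lambda$-critical interval. Let
\[ b=\ceil{\log\lambda} \qquad\text{and}\qquad S=\bigl\{\min(p+b,k):p\in Z\cup\{k\}\bigr\}. \]

\emph{The simulation.} There is one buffer for each $p\in S$. Buffer $k$ is the memory of $A$. For $p<k$, buffer $p$ has $3\sigma_p$ slots, each holding a $p$-block and its number. It also has a directory of $\ceil\gamma$ hash tables with $12L_p$ entries each. The hash functions are drawn independently from a universal class~\cite{CW}: each is described by $O(1)$ words, and two distinct keys collide with probability at most $1/(12L_p)$. A header of $O(1)$ cells holds these functions, the scale, the number of occupied slots, and the addresses of the neighboring buffers.

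A new block takes the next free slot. Its number and its slot are entered in the first table in which its hash position is free. The buffer \emph{refuses} the block if there is no free slot or no such table. A lookup reads $O(1)$ cells.

To serve an access of $A$, we search the buffers in increasing order until we find one that holds the address. We then go back down and load the block containing the address into each smaller buffer from the next larger one. The access itself is performed in the smallest buffer. If buffer $p$ refuses its block, we first \emph{flush} all buffers of scale at most $p$, in increasing order. To flush a buffer, we copy each of its blocks back into the next larger buffer, erase its directory entry, and finally draw new hash functions. At the end of the computation we flush all buffers except buffer $k$.

Every block in a buffer is part of a block in the next larger buffer, and the current value of an address is in the smallest buffer that holds it. So the simulation is correct. We place the buffers in increasing order, starting at address $0$. For a constant $c_1$ and every $j$, the buffers of scale at most $j$ then lie in the first $c_1L_j$ cells. The translation tree has depth $O(d)$, and initialization takes one scan, that is, $O(n/B+d)=O(V/B)$ faults.

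\emph{Parameters of the analysis.} Fix a machine in $\F$ and the access sequence of $A$. Let $u$ be a large integer constant, let $\varepsilon=2^{-\gamma u}$, and set
\[ j_0=j^*-u \qquad\text{and}\qquad h=\lambda2^{j^*}/B. \]
We choose $c_0$ after $u$. Then $j_0\ge0$ by (\ref{eq:depth}) and (\ref{eq:first}), and all block sizes $2^j$ with $j_0\le j\le k$ occur in the definition of $V$. By (\ref{eq:length}) and (\ref{eq:first}),
\begin{equation}\label{eq:h}
h\ge1,\qquad b=O(h),\qquad \sigma_{j^*}h=\lambda L_{j^*}/B=\Theta(M/B).
\end{equation}
Let $p_1<\dots<p_s=k$ be the members of $S$ that are at least $j_0$; we have $s\le\lambda+1$. Until $u$ is fixed below, hidden constants do not depend on it.

\emph{The number of flushes.} For $j\ge j_0$, cut the accesses of $A$ greedily into maximal \emph{$j$-windows} that touch at most $3\sigma_j$ many $j$-blocks. A cache of size $g(2^j)$ holds fewer than $2\sigma_j$ such blocks, so every window but the last causes at least $\sigma_j$ faults on the corresponding EM-machine. Hence there are at most $1+V/L_j\le2V/L_j$ windows.

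The flushes of a buffer cut the accesses of $A$ into \emph{epochs}; an access that causes a flush begins the new epoch. Let $E_r$ be the expected number of epochs of buffer $p_r$, with $E_s=1$. Let $p=p_r<k$. During an epoch, buffer $p$ receives exactly the $p$-blocks that $A$ accesses. Consider the first $3\sigma_p$ distinct $p$-blocks accessed from the start of the epoch on, or all of them if there are fewer. Call the epoch \emph{lucky} if each of these blocks has a table in which it collides with none of the others. The hash functions are fresh. So, whatever happened before, an epoch is unlucky with probability at most
\[ 3\sigma_p\,(2^{-p}/4)^{\ceil\gamma}\le1/4. \]
A lucky epoch ends either together with an epoch of buffer $p_{r+1}$ or because a new block finds all slots occupied. In the second case it contains the last access of a $p$-window. Therefore $\frac34E_r\le2V/L_{p_r}+E_{r+1}$. Since $L_{p_{r+1}}\ge2L_{p_r}$, downward induction gives
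\begin{equation}\label{eq:epochs}
E_r\le8V/L_{p_r}.
\end{equation}

\emph{The distance between buffers.} For $p\ge j_0$, let $\ell(p)=\ceil{\log_K(L_p/L_{j_0})}$. For $j_0\le j\le k$, let $j^+$ be the least member of $S$ that is at least $j$. We claim that
\begin{equation}\label{eq:gap}
\ell(j^+)=O\bigl(j-j_0+uh+2^j/B\bigr).
\end{equation}
Let $j'=\max(j^*,j-b)$. The interval of our machine that starts at $j'$ either is critical or contains $k$. So it contains some $p\in Z\cup\{k\}$, and $\min(p+b,k)$ is a member of $S$ that is at least $j$. As $j'\le j+u$ and $\lambda2^{j'}/B\le h+2^j/B$, we obtain
\[ j^+\le j+u+b+(h+2^j/B)\log K. \]
The claim follows from $\ell(j^+)\le2+\gamma(j^+-j_0)/\log K$ and (\ref{eq:h}). In particular, $\ell(p_1)=O(uh)$, because $2^{j_0}/B\le h$.

\emph{The use of the cache.} It suffices to describe one replacement strategy. We divide the cache into three equal parts.

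The first part permanently holds the following \emph{resident} nodes: for each $p\in\{j_0,p_1,\dots,p_s\}$, the nodes on layers $\ell(p)$ and above that cover an address below $c_1L_p$. Apart from the leftmost path of the tree, each $p$ contributes at most $\sum_{\ell\ge\ell(p)}c_1L_p/(K^\ell B)\le2c_1L_{j_0}/B$ nodes. The total is
\[ O(d+\lambda L_{j_0}/B)=O(d+2^{-u}M/B). \]
Since $\ell(j_0)=0$, accesses to buffers of scale below $j_0$ visit only resident nodes. For a run of $\beta$ consecutive cells in a buffer $p\ge j_0$, the number of non-resident nodes on its translation paths is at most
\begin{equation}\label{eq:run}
\sum_{0\le\ell<\ell(p)}\Bigl(\frac{\beta}{K^\ell B}+2\Bigr)\le\frac{2\beta}{B}+2\ell(p).
\end{equation}

The second part serves the lookups in buffer $p_1$ and the copying between buffer $p_1$ and the next smaller buffer. If there is no smaller buffer, it serves the accesses of $A$ in place of this copying. Cut the execution into \emph{pieces} at the ends of the $j_0$-windows and at the flushes of buffer $p_1$. Within a piece, these operations concern at most $6\sigma_{j_0}$ many $j_0$-blocks: those accessed by $A$ in the window, and those containing a block held by the next smaller buffer at the start of the window. Throughout the piece, each of them has $O(1)$ fixed directory positions and, once loaded, a fixed place in buffer $p_1$. By (\ref{eq:h}), (\ref{eq:gap}), and (\ref{eq:run}), the number of non-resident nodes that these operations visit in a piece, including those for the header, is
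\[ O\bigl(\sigma_{j_0}(2^{j_0}/B+\ell(p_1))\bigr)=O(\sigma_{j_0}uh)=O\bigl(u\,2^{-(\gamma-1)u}M/B\bigr). \]

The third part holds two translation paths, which have $O(d)$ nodes, and serves all remaining accesses.

We now fix $u$, and then $c_0$, so large that each of the three sets of nodes fits into its part.

\emph{The number of faults.} Loading the resident nodes costs at most $M/B\le V/B$ faults. The second part incurs at most $M/B$ faults per piece. By the bound on the number of windows and by (\ref{eq:epochs}), the expected number of pieces is $O(V/L_{j_0})=O(\lambda V/M)$. This contributes $O(\lambda V/B)$.

Each remaining access can be charged to the loading of a block into a buffer $p_r$ with $r<s$. A load is charged with two copies between buffers $p_r$ and $p_{r+1}$, one in each direction, and with $O(1)$ accesses to their directories and headers. This includes the search in buffer $p_{r+1}$, which takes place only when a load into buffer $p_r$ follows. It also includes the drawing of hash functions, since every epoch contains a load. While copying, we keep the current paths of the source and the target in the cache. By (\ref{eq:run}), and by (\ref{eq:gap}) with $j=p_r+1$, a load is charged $O(2^{p_r}/B+p_r-j_0+h)$ faults. By (\ref{eq:epochs}), the expected number of loads into buffer $p_r$ is at most $3\sigma_{p_r}E_r\le24V/2^{p_r}$. The sum over $r$ is
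\[ O\Bigl(\frac{sV}{B}+V\sum_{p\ge j_0}\frac{p-j_0+h}{2^p}\Bigr)=O\Bigl(\frac{\lambda V}{B}+\frac{Vh}{2^{j_0}}\Bigr)=O\Bigl(\frac{\lambda V}{B}\Bigr). \qedhere \]
\end{proof}

The direct algorithm for online traversal has $V=n$. Together with Theorem~\ref{thm:lower}, this shows that the optimal overhead is $\Theta(\Lambda(\F))$ for every family $\F$ of admissible machines. It also shows that our example is a worst one: every cache-oblivious algorithm on $n$ cells with EM-cost $O(n/B)$ for $M\ge g(B)$ can be run with the same overhead, up to a constant factor.

\section{Tall Cache Assumptions}

It remains to evaluate $\Lambda$ for the families named in the introduction.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) We have $d=\Theta(D)$ by (\ref{eq:depth}). By (\ref{eq:length}), every $\lambda$-critical interval has length at least $\Delta=f\lambda^{1-1/\gamma}\log K$. Hence $\nu(\lambda)\le D/(f\lambda^{1-1/\gamma})$, and $\Lambda\le\ceil{(D/f)^{\gamma/(2\gamma-1)}}$.

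For the lower bound we may assume $K\le n^{1/(4\gamma)}$, as otherwise $D=O(1)$. Let $\lambda=\Lambda\le\log n$. For each integer $e$ between $(\log n)/(4\gamma)$ and $(\log n)/(2\gamma)$, the machine with $B=2^e$ and $M=\ceil{g(fB)}$ is admissible. By (\ref{eq:first}), its first interval has length $\Theta(\Delta)$ and starts at
\[ e+\log(f\lambda^{-1/\gamma})+O(1)\le3k/4. \]
If $\Delta$ is at most a small constant times $k$, all these intervals are critical. Letting $e$ grow in steps of a large constant times $\Delta$ then gives $\Omega(k/\Delta)$ disjoint ones, so $\lambda\ge\nu(\lambda)=\Omega(k/\Delta)$. For larger $\Delta$, the bound $\lambda=\Omega(k/\Delta)$ is trivial. In both cases, $\lambda^{2-1/\gamma}=\Omega(D/f)$.

\smallskip
(b) Let $T=\log\log n/\log(f+\log\log n)$, and note that $T=\Omega(1)$. Consider a $\lambda$-critical interval that starts at $j$, and let $y=\lambda2^j/B$. By (\ref{eq:length}), $y\ge f\lambda^{1-1/\gamma}\ge1$. Since
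\[ j\le\log B+\log y\le(1+\log y)\log B\le2\sqrt y\,\log B, \]
the right endpoint $j+y\log B$ is at least $(1+\sqrt y/2)j$. The left endpoints of disjoint intervals therefore grow geometrically, and
\[ \nu(\lambda)=O\bigl(1+\log\log n/\log(2f\lambda)\bigr). \]
If $\lambda\ge T$, then $f\ge\log\log n$ or $\lambda\ge\sqrt{\log\log n}$. In either case $\log(2f\lambda)=\Omega(\log(f+\log\log n))$, and so $\nu(\lambda)=O(T)$. Hence $\Lambda=O(T)$.

For the lower bound, let $\lambda\le\log n$ and let $e$ be an integer with $(\log n)^{1/4}\le e\le(\log n)/(2\gamma)$. The machine with $K=B=2^e$ and $M=\ceil{g(fB)}$ is admissible. By (\ref{eq:first}), its first interval starts at $e\pm O(\log\log n)$ and has length $O(\lambda fe)$. For a constant $c_2\ge1$, it is thus contained in
\begin{equation}\label{eq:full}
[\,e/2,\ c_2\lambda fe\,].
\end{equation}
Take $\lambda=\Lambda$ and $R=\ceil{4c_2\lambda f}$. If $R\le(\log n)^{1/4}$, let $e$ run through the powers of $R$ between $(\log n)^{1/4}$ and $(\log n)^{1/2}$. The resulting first intervals are critical and disjoint. Hence $\lambda\ge\floor{\log\log n/(4\log R)}$, and this is trivial for larger $R$. If $\lambda\le\log\log n$, then $\log R=O(\log(f+\log\log n))$ and $\lambda=\Omega(T)$. Otherwise $\lambda\ge T$ anyway.

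\smallskip
(c) For constant $K$, all admissible machines have $d=\Theta(\log n)$. The family thus contains the family of part (a) for some $f=o(D)$, and the overhead tends to infinity.

For $K=B$, it suffices to show that $\nu(\lambda)>\lambda$ for every fixed integer $\lambda$ and all sufficiently large $n$. As $\varphi(d)/d\to0$, there are integers $2\gamma\le d_0<\dots<d_\lambda$, independent of $n$, such that
\[ \frac{c_2\lambda\varphi(d_0)}{d_0}\le\frac1\gamma \qquad\text{and}\qquad \frac{c_2\lambda\varphi(d_{r+1})}{d_{r+1}}<\frac{1}{2(d_r+1)}\quad\text{for } 0\le r<\lambda. \]
Let $e_r=\ceil{(\log n)/(d_r+1)}$. For large $n$, the machine with $K=B=2^{e_r}$ and $M=\ceil{g(\varphi(d_r)B)}$ is admissible and has depth $d_r$, so it belongs to the family. By (\ref{eq:full}) with $f=\varphi(d_r)$, its first interval lies in
\[ \Bigl[\,\frac{\log n}{2(d_r+1)},\ \frac{c_2\lambda\varphi(d_r)\log n}{d_r}\,\Bigr]. \]
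These $\lambda+1$ intervals are disjoint and contained in $[0,k]$.
\end{proof}

The polynomial loss in part (a) comes from not knowing the machine. Consider a single admissible machine with $M\ge g(B\log D)$, and let $\lambda=1$. Any interval has $2^j/B\ge\max(1,\log D)$. An interval that starts to its right has $2^j/B>D$ and is too long to be critical. So $\Lambda=1$ for each such machine alone, whereas the machines of this kind with arity $K$ together force an overhead of $\Theta((D/\log D)^{\gamma/(2\gamma-1)})$.

\section{Conclusion}

For $g(B)=B^\gamma$, no general transfer of cache-oblivious algorithms to the VAT-model that covers online algorithms and preserves obliviousness can keep a constant overhead with a factor $o(d)$ in place of $d$. Below this threshold, the optimal overhead for algorithms of scanning cost is $\Theta(\Lambda)$ on every family of admissible machines.

The lower bound is asymptotic, and its page sizes grow with $n$. It relies on the rule of the VAT-model that every access visits its whole translation path. It also relies on the requests arriving online, so it does not show that sorting or transposition needs the stronger assumption. We leave open whether some offline problem does.

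\end{document}
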